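# Inference in Bayesian networks through random edge removals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Removing weak edges from a Bayesian network shrinks its junction tree, but the errors add up and evidence can magnify them. We show that a saving of this kind is available with arbitrarily small error. Keep each dependence at random, with probability roughly its strength times a factor polynomial in $k$ and $\log N$, where $N$ is the size of the network. Suppose that the remaining graph has treewidth at most $k$ with probability at least one half. Then, under arbitrary evidence, any posterior probability of the *original* network can be computed within a factor $1\pm\epsilon$ in time $q^{O(k)}\mathrm{poly}(N,1/\epsilon)$, where $q$ bounds the number of states of a variable. The network may have linear treewidth and deterministic tables, and the total strength of the removed edges is unrestricted. The method is a variable elimination that tabulates strong fill-in and samples weak fill-in.

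**Key words.** Bayesian network, junction tree, edge removal, treewidth, percolation, variable elimination, randomized approximation scheme.

## 1 Introduction

Propagation in a junction tree (Lauritzen & Spiegelhalter 1988) answers queries to a Bayesian network exactly, at a cost exponential in the treewidth. This cost ignores the numbers in the tables: a barely perceptible dependence is as expensive as a deterministic one. Since even approximate inference is NP-hard in general (Dagum & Luby 1993), one would like to know how much of the cost is really due to the weak dependences.

Kjærulff (1993) proposed to remove them. He showed that the Kullback-Leibler errors of successive removals can be computed locally and that they add up. He left open how to bound the error after evidence has arrived, and how to choose the edges without first building the large junction tree. Van Engelen (1997) removes arcs directly from the network, with a posterior bound that deteriorates for improbable evidence. Choi, Chan & Darwiche (2005) and Choi & Darwiche (2006) adapt the deletion to the evidence, and Dechter & Rish (2003) compute upper and lower bounds at a prescribed width. In these methods the attainable accuracy is limited by what has been removed.

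Arbitrary accuracy at large treewidth is known for models whose interactions are weak throughout (Dobrushin 1968, van den Berg & Maes 1994, Weitz 2006), and for models of special algebraic form (e.g. Koehler, Lee & Risteski 2022). These results do not allow an arbitrary strong part.

We give a criterion that does. Assign to each factor $f$ the strength $s_f=\log(\max f/\min f)$. Let $G_\lambda$ be the graph that remains when the factors are kept independently with probabilities $1-e^{-\lambda s_f}$. Our main result, Theorem 3, assumes only that

$$\Pr(G_\lambda\text{ has treewidth at most }k)\ge\tfrac12\qquad\text{for }\lambda=c\,(k+1)^5(\log N)^{13}, \tag{1}$$

where $c$ is an absolute constant. It gives posterior probabilities with relative error $\epsilon$, under any evidence, in time $q^{O(k)}\mathrm{poly}(N,1/\epsilon)$. For bounded $q$ this is polynomial in $N$, $1/\epsilon$ and the junction tree size of the thinned network. No junction tree of the original network is built. Thus both of Kjærulff's problems are answered for networks satisfying (1).

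The removal is random because weak edges can act together. Many weak paths between two variables may amount to one strong dependence. A threshold on individual strengths overlooks this, whereas random thinning retains some of the paths. The thinned graphs serve only to decide which tables to form. All other dependences are carried through the elimination in sampled form.

Several ingredients have known origins. The strength is essentially the dynamic range of Ihler, Fisher & Willsky (2005). The probability $1-e^{-s}$ is that of Edwards & Sokal (1988), and comparison with independent percolation is the method of van den Berg & Maes (1994). Kyng & Sachdeva (2016) sample the fill-in of Gaussian elimination. Our series is a cluster expansion, weighted in the manner of Kotecký & Preiss (1986), and Lemma 5 uses the weighted second moment method as in Lyons (1992).

Section 2 fixes terminology. Section 3 defines admissible elimination plans, and Section 4 describes the elimination of one variable. Section 5 constructs an admissible plan from (1). Section 6 bounds the accumulated error and proves the main result. Sections 7 and 8 contain examples and open problems.

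## 2 Terminology

### 2.1 Potentials and strengths

Let $V$ be a set of $n\ge2$ variables, each having between 2 and $q$ states. A *network* is a collection of non-negative tables, called *factors*, none identically zero. The factor $f$ has scope $S_f\subseteq V$, and constant factors are given empty scope. Let $N$ be the total number of table entries and states. Let $r\ge1$ be the largest size of a scope, so that $r\le\log_2N$.

*Evidence* consists of a non-negative likelihood $l_v(x_v)$ for each variable. We write

$$\phi(x)=\prod_f f(x_{S_f})\prod_v l_v(x_v),\qquad Z=\sum_x\phi(x).$$

When $Z>0$, the posterior is $\phi/Z$.

The *strength* of $f$ is $s_f=\log(\max f/\min f)\in[0,\infty]$. A factor is *weak* if $|S_f|\ge2$ and $s_f<1$, and *strong* otherwise. Running times count arithmetic operations, exponentials, logarithms and draws of uniform random numbers.

### 2.2 Thinned graphs

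For $\lambda>0$, retain each factor independently with probability $1-e^{-\lambda s_f}$. The *thinned graph* $G_\lambda$ joins two variables if they lie in the scope of a retained factor. It does not depend on the evidence. The union of independent copies of $G_\lambda$ and $G_\mu$ is distributed as $G_{\lambda+\mu}$.

For a Bayesian network, thinning can be expressed in terms of arcs. Let $b(u\to v)$ be the largest value of $\log[p(x_v|x_{\mathrm{pa}(v)})/p(x_v|x'_{\mathrm{pa}(v)})]$ over states $x_v$ and parent configurations differing only at $u$, with $0/0=1$. List the parents $u_1,u_2,\dots$ of $v$ by decreasing $b$, and suppose that exactly $h$ of them have $b=\infty$. Let $p_i$ be the table of $v$ with all parents after $u_i$ fixed at default states. Then

$$p(x_v|x_{\mathrm{pa}(v)})=p_h\prod_{i>h}p_i/p_{i-1}.$$

The factor $p_i/p_{i-1}$ depends on $v,u_1,\dots,u_i$ and has strength at most $2b(u_i\to v)$. Mark each arc independently with probability $1-e^{-2\lambda b}$, and keep each marked arc together with the earlier arcs into the same child. For this factorization, $G_\lambda$ can be realized as a subgraph of the moral graph of the network that remains.

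### 2.3 Elimination forests

An *elimination forest* of a graph is a rooted forest on its vertices such that every edge of the graph joins a vertex to one of its ancestors. Roots have depth 1. Let $A(v)$ be the set of proper ancestors of $v$ that have a neighbour in the subtree of $v$. Every path leaving this subtree meets $A(v)$.

We use two published results. Korhonen (2021) finds in time $2^{O(k)}n$ a tree decomposition of width at most $2k+1$, or reports that the treewidth exceeds $k$. Bodlaender & Hagerup (1998) convert, in polynomial time, a decomposition of width $w$ into a rooted one of width at most $3w+2$ and depth $O(\log n)$.

**Lemma 1** *There is a bound $D=O((k+1)\log n)$ for which the following holds. In time $2^{O(k)}\mathrm{poly}(n)$ one can either report that a graph has treewidth above $k$, or find an elimination forest of depth at most $D$ with $|A(v)|\le6k+5$ for all $v$.*

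**Proof:** Apply the two results and assign each vertex to the highest bag containing it. Arrange the vertices assigned to each bag in a chain, and hang this chain below the nearest non-empty chain above it. Adjacent vertices share a bag, so one is an ancestor of the other. A member of $A(v)$ occurs both at or above, and at or below, the bag of $v$. Hence it belongs to that bag. □

## 3 Characterization of admissible plans

A plan specifies the order of elimination and the scopes of the tables to be formed.

**Definition 1 (Plan)** A *plan* consists of an ordering of $V$, a set $\Gamma(v)$ of later variables for each $v$, and a function $d:V\to\{1,\dots,D\}$. With $C(v)=\Gamma(v)\cup\{v\}$, we require:

(P1) $d(u)<d(v)$ for all $u\in\Gamma(v)$.

(P2) If $B$ is the scope of a strong factor or one of the sets $\Gamma(z)$, and $v$ is the first variable of $B$, then $B\subseteq C(v)$.

The *width* of the plan is $\max_v|\Gamma(v)|$. □

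The sets $C(v)$ need not cover the weak factors. To measure what they miss, put

$$\rho=\frac1{rD},\qquad\delta=\frac{\rho}{30},\qquad\ell=\lceil\log(10n)\rceil .$$

An *end* is a singleton or one of the sets $\Gamma(z)$, which may be empty. There are at most $2n$ ends. Let $d(B)=\max_{u\in B}d(u)$ and $d(\emptyset)=0$. By (P1),

$$d(\Gamma(v))\le d(B)-1\qquad\text{whenever }v\in B. \tag{2}$$

During the elimination of $v$, an end is called *outer* if it is not contained in $C(v)$.

**Definition 2 (Links and leaks)** A *link* has two distinct ends, a weight, and a list of weak factors. Its *length* is the length of its list. Initially, each weak factor $f$ and each pair $\{u,u'\}\subseteq S_f$ give one link, with ends $\{u\},\{u'\}$, weight $8s_f$ and list $(f)$.

The variables are now taken in order. A link *leaks* at $v$ if one of its ends contains $v$ and the other is outer. The *leak* $\delta_v$ is the total weight of these links. All links with an end containing $v$ are deleted, and the following are added.

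(L1) For each leaking link with outer end $B$: a link with ends $\Gamma(v),B$ and the same weight and list.

(L2) For each unordered pair of leaking links with different outer ends $B,B'$, weights $w,w'$ and total length at most $\ell$: a link with ends $B,B'$, weight $4ww'$ and the concatenated list.

The plan is *admissible* if $\delta_v\le\delta$ for every $v$. □

By induction, the ends in use contain no eliminated variable. Indeed, if this holds when $v$ is reached, then (P2) places every such end containing $v$ inside $C(v)$, so no outer end in use contains $v$.

The number of links may be very large, but the rules determine the total weight for each pair of ends and each length from the previous totals. Admissibility can therefore be checked in polynomial time. It depends only on the scopes and strengths.

## 4 Consequences of eliminating a variable

Throughout this section a plan and the evidence are fixed.

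### 4.1 Potential representation

The potential on the remaining variables is stored in the form

$$\prod(\text{tables})\cdot\exp\Big(-\sum_{\text{terms}}a\,g\Big).$$

A *term* has a weight $a>0$ and a function $g$ with values in $[0,1]$. It also has a set of ends whose union contains the arguments of $g$, an integer *size* $\sigma$, and a *distance* in $\{1,\dots,\sigma\}$ between each two of its ends.

Initially the tables are the strong factors, the likelihoods, and the constants $\max f$ for weak $f$. Each weak $f$ gives a term with $a=s_f$ and $g=s_f^{-1}\log(\max f/f)$. Its ends are the singletons of $S_f$, and its size and distances are 1. This represents $\phi$ exactly.

The *mass* of a term is $a\Phi$, where

$$\Phi=\exp\Big(\sigma+\rho\sum_{\text{ends }B}d(B)\Big).$$

A term has *type* $(\{B,B'\},i)$ if $B$ and $B'$ are ends of it at distance $i$. A term may have several types. We maintain the following invariant.

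(I) The total mass of the terms of type $(\{B,B'\},i)$ is at most the total weight of the links with ends $B,B'$ and length $i$.

Initially $\Phi\le e^2<8$, so (I) holds.

### 4.2 The elimination step

To eliminate $v$, first take out all tables containing $v$, and all terms that have an end containing $v$ but no outer end. Multiply these tables and the corresponding functions $e^{-ag}$. By (P2) the product is a table $h$ on $C(v)$. Insert the table $\bar h=\sum_{x_v}h$ on $\Gamma(v)$, and store $\pi(x_v|x_{\Gamma(v)})=h/\bar h$. Where $\bar h=0$, let $\pi$ be uniform.

Let $\mathcal A$ be the set of remaining terms with an end containing $v$. In each of them choose one such end as its *anchor*. Put

$$\alpha=\sum_{\mathcal A}a,\qquad U=\sum_{\mathcal A}ag,\qquad F=-\log\sum_{x_v}\pi e^{-U}.$$

Exact elimination would replace $e^{-U}$ by $e^{-F}$. If $\mathcal A$ is empty there is nothing more to do. Otherwise, define a *random term* as follows.

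1. Draw $j\ge1$ with probability $(1-e^{-\alpha})^j/(j\alpha)$.
2. Independently for $i=1,\dots,j$, draw $K_i$ from the Poisson distribution with mean $\alpha$, conditioned to be positive. Draw a group of $K_i$ *parents* independently from $\mathcal A$, with probabilities $a/\alpha$.
3. For each $i$ draw an independent uniform number $\xi_i$, and let $\zeta_i(x_{\Gamma(v)})$ be the $\xi_i$-quantile of $\pi(\cdot|x_{\Gamma(v)})$.

The function of the random term is

$$g^*=\prod_{i=1}^j\Big[1-\prod_{\text{parents in group }i}\big(1-g|_{x_v=\zeta_i}\big)\Big]. \tag{3}$$

Its size is the sum of the sizes of its parents. Its ends are $\Gamma(v)$ and the outer ends of its parents.

To define its distances, assign each outer end to the first parent in the sequence that has it. The distance from $B$ to $\Gamma(v)$ is the distance from $B$ to the anchor of that parent. Two outer ends assigned to the same position in the sequence keep their distance. For two outer ends assigned to different positions, add their distances to the respective anchors.

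No anchor is an outer end, so (2) gives

$$\Phi(\text{new term})\le e^{-\rho}\prod_{\text{parents}}\Phi . \tag{4}$$

In particular, every term satisfies $\Phi\le8^\sigma$.

**Lemma 2** *At every configuration of the remaining variables, $\alpha\,E g^*=F$.*

**Proof:** For an unconditioned Poisson number of parents and fixed $x_v$, the expectation of $\prod(1-g)$ is $e^{-U}$. An empty group makes the bracket in (3) zero. Each bracket therefore has expectation $(1-e^{-F})/(1-e^{-\alpha})$. The brackets are independent, whence

$$\alpha Eg^*=\sum_{j\ge1}\frac{(1-e^{-F})^j}{j}=F.\qquad\square$$

The step is completed by replacing $\mathcal A$ with $T$ independent random terms, each of weight $\alpha/T$, and pruning these twice. First discard those of size above $\ell$. A draw is abandoned as soon as its size is known to be too large. Then call a type *scarce* if its total mass among the new terms is below

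$$\gamma=1/(20n^3\ell),$$

and discard every new term that has a scarce type. Let $\hat F$ be the sum of $ag$ over the surviving new terms.

### 4.3 The links dominate the terms

**Lemma 3** *Suppose that (I) holds before the elimination of $v$ and that $\delta_v\le\delta$. If $T$ is a sufficiently large polynomial in $N$ and $D$, then with probability at least $1-2^{-N}/n$ the invariant (I) holds afterwards, and $|\hat F-F|\le3/(10n)$ at every configuration.*

**Proof:** We may assume that $\mathcal A$ is non-empty. Let $y(B,i)$ be the total weight of the leaking links with outer end $B$ and length $i$. By (I), the terms of $\mathcal A$ in which $B$ is at distance $i$ from the anchor have total mass at most $y(B,i)$. Hence $\mathcal A$ has mass at most $\delta$, and $\alpha\le\delta$.

Let $K=\sum_iK_i$ be the number of parents. Then

$$\alpha Ez^K=\sum_{j\ge1}\frac{\big(e^{-\alpha}(e^{\alpha z}-1)\big)^j}{j}.$$

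This series is dominated coefficientwise by

$$\sum_{j\ge1}\frac1j\Big(\frac{\alpha z}{1-\alpha z}\Big)^j=\log\frac{1-\alpha z}{1-2\alpha z}.$$

Thus $\alpha\Pr(K=\kappa)\le\alpha^\kappa(2^\kappa-1)/\kappa\le2^{\kappa-1}\alpha^\kappa$.

For a set $\mathcal E$ of parent sequences, let $M(\mathcal E)=\alpha E[\Phi1_{\mathcal E}]$. Given $K$, the parents are independent. By (4), a sequence of $\kappa$ parents therefore contributes to $M$ at most $e^{-\rho}2^{\kappa-1}$ times the product of their masses. Since $(1-2\delta)^{-3}\le e^{\rho/2}$, we obtain three bounds.

(a) For the set of all sequences, $M\le\delta/(1-2\delta)\le1$.

(b) If some parent must belong to a given family of mass $m_1$, then
$$M\le e^{-\rho}\sum_\kappa\kappa(2\delta)^{\kappa-1}m_1\le e^{-\rho/2}m_1 .$$

(c) If parents in two different positions must belong to given families of masses $m_1$ and $m_2$, then
$$M\le2e^{-\rho}\sum_\kappa\kappa(\kappa-1)(2\delta)^{\kappa-2}m_1m_2\le4e^{-\rho/2}m_1m_2 .$$

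Consider the new terms after the first pruning. There are at most $2n^2\ell$ types, and the mass of each is an average of $T$ independent variables in $[0,8^\ell]$. At each of the at most $q^n$ configurations, $\sum ag$ is an average of $T$ independent variables in $[0,1]$. The quantities $8^\ell$, $1/\rho$, $1/\gamma$ and $n\log q$ are polynomially bounded. By Hoeffding's inequality and a union bound, a polynomial $T$ ensures with the stated probability that

- the mass of every type is within $\rho\gamma/4$ of its mean, and
- $\sum ag$ is everywhere within $1/(10n)$ of its mean.

A term of size above $\ell$ has $\Phi>e^\ell$. By (a) and Lemma 2, the mean of $\sum ag$ is thus within $e^{-\ell}\le1/(10n)$ of $F$. The second pruning removes weight at most $2n^2\ell\gamma=1/(10n)$. This proves the error bound.

A type that is not scarce has mass at most $(1-\rho/4)^{-1}\le e^{\rho/2}$ times its mean. By (b), the new mass of type $(\{\Gamma(v),B\},i)$ is therefore at most $y(B,i)$. This is the weight added by (L1).

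For outer $B$ and $B'$, (b) and (c) bound the new mass of type $(\{B,B'\},i)$ by the mass of that type in $\mathcal A$ plus

$$4\sum_{i_1+i_2=i}y(B,i_1)\,y(B',i_2).$$

The first part was removed together with $\mathcal A$, and the second is the weight added by (L2). No other type gains mass, and types with an end containing $v$ have disappeared. Hence (I) holds. □

## 5 Selection of a plan

We now assume (1), with $k<n$. Let $D$ be as in Lemma 1, let $\delta$ and $\ell$ be as in Section 3, and put

$$L=\lfloor\log_2n\rfloor+1,\qquad t=2D^2L,\qquad\eta=\frac{\delta}{2t+1},\qquad\lambda_0=\frac{12D\ell r^2}{\eta},$$

$$\mu=\lceil\log_2(8N^2)\rceil\lambda_0,\qquad m=\big\lceil2L\log\big(4(L+1)(n+1)^{D+2}\big)\big\rceil .$$

Then $m\mu=O(r^3D^5(\log N)^5)=O((k+1)^5(\log N)^{13})$. The constant $c$ in (1) is chosen so that $\lambda\ge m\mu$.

### 5.1 Elimination order

Each sample of $G_\lambda$ may have its own good ordering. We need one ordering that is also good for a fresh sample of $G_\mu$. Given an ordering, let $R_v$ be the random set of variables later than $v$ that are joined to $v$ in $G_\mu$ by a path whose interior precedes $v$.

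**Lemma 4** *In expected time $2^{O(k)}\mathrm{poly}(N)$ one can construct a forest $\mathcal F$ as in Lemma 1 for a sample of $G_\lambda$, together with an ordering of $V$ in which descendants precede ancestors. With probability at least $1/2$ they satisfy, for every $v$:*

(O1) *$\Pr(u\in R_v)\le1/2$ for every $u\notin A(v)$;*

(O2) *$\Pr(|R_v|>t)\le1/2$.*

**Proof:** A *reference sample* is obtained by drawing $G_\lambda$ until Lemma 1 returns a forest. By (1), this conditioning at most doubles the probability of any event.

Consider an increasing event of probability above $1/(2L)$ in $G_\mu$. Since $G_\lambda$ contains $m$ independent copies of $G_\mu$, the event fails in a reference sample with probability at most $2e^{-m/(2L)}$. Hence, for any family of at most $(n+1)^{D+2}$ increasing events fixed in advance, the following holds except with probability $1/(2(L+1))$:

(∗) Every event of the family that fails in the reference sample has probability at most $1/(2L)$ in $G_\mu$.

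We use $L+1$ reference samples, and assume (∗) for all of them.

The first sample supplies $\mathcal F$. Its family consists of the events that $u$ and $v$ are connected after deletion of a set $A$, for all $u,v$ and all $A$ with $|A|\le D$.

The other samples define sets $X_0=V,X_1,\dots,X_L$. Given $X_j$, consider the events that, after deletion of a set $A$ with $|A|\le D$, the component of a vertex $u$ contains at least $2D^2$ members of $X_j$. Draw a new reference sample, with forest $\mathcal F_j$. Let $Y$ be the set of vertices whose subtrees in $\mathcal F_j$ contain at least $2D^2$ members of $X_j$.

The lowest members of $Y$ have disjoint subtrees, and all other members are their ancestors. Hence $|Y|\le|X_j|/(2D)$. Let $X_{j+1}$ consist of $Y$ and all its ancestors in the first forest $\mathcal F$. Then $|X_{j+1}|\le|X_j|/2$, so $X_L=\emptyset$.

For $u\notin X_{j+1}$, delete those $\mathcal F_j$-ancestors of $u$ that lie in $Y$. In the reference sample this confines the component of $u$ to a subtree with fewer than $2D^2$ members of $X_j$. By (∗), and since $Y\subseteq X_{j+1}$,

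$$\Pr\big(\text{the component of }u\text{ in }G_\mu-X_{j+1}\text{ has at least }2D^2\text{ members of }X_j\big)\le\frac1{2L}. \tag{5}$$

Let the *level* of $v$ be the largest $j$ with $v\in X_j$. Order the variables by increasing level, and within a level by decreasing depth in $\mathcal F$. Each $X_j$ is closed under taking ancestors in $\mathcal F$, so descendants precede ancestors.

Let $u\notin A(v)$ be later than $v$. Then $u$ is outside the subtree of $v$, so $A(v)$ separates $u$ from $v$ in the first sample. A path witnessing $u\in R_v$ avoids $A(v)$, whose members are later than $v$. Thus (∗) gives (O1).

If $u\in R_v$ has level $j$, all vertices of the witnessing path have level at most $j$. So $u$ is a member of $X_j$ in the component of $v$ in $G_\mu-X_{j+1}$. Applying (5) for each $j$ from the level of $v$ to $L-1$ gives (O2). □

### 5.2 Heavy families of links survive thinning

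Say that a link is *retained* if all factors in its list are retained.

**Lemma 5** *Suppose that (P1), (P2) and $\delta_z\le\delta$ hold at all variables $z$ before $v$. Take any family of links present when $v$ is reached, of total weight $W\ge\eta$. With probability at least $1-1/(8N^2)$, one of its members is retained in $G_\mu$.*

**Proof:** Put $\theta_f=1-e^{-\lambda_0s_f}$ and fix a set $J$ of at most $\ell$ weak factors. *Inflate* the weight of a link by a factor $1/\theta_f$ for each entry $f$ of its list that belongs to $J$. Call the increase its *excess*, and let

$$\Psi=\sum_{\text{links}}(\text{excess})\cdot\big(1+d(B)+d(B')\big),$$

where $B,B'$ are the ends of the link. We claim that $\Psi\le\eta$ until $v$ is reached.

Initially each $f\in J$ has at most $r^2/2$ links, each of excess $8s_f(1/\theta_f-1)\le8/\lambda_0$. Hence $\Psi\le12D\ell r^2/\lambda_0=\eta$.

At a variable $z$, let $\Delta\le\Psi\le\delta$ be the total excess of the leaking links. By (2), replacing them with the links of (L1) lowers $\Psi$ by at least $\Delta$. The links of (L2) have total excess at most

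$$2\big((\delta_z+\Delta)^2-\delta_z^2\big)\le6\delta\Delta .$$

They raise $\Psi$ by at most $18D\delta\Delta\le\Delta$. This proves the claim.

Now thin at rate $\lambda_0$. Let $X$ be the sum, over the retained members of the family, of the weight divided by the probability of being retained. Then $EX=W$, and

$$EX^2=\sum_{i,j}w_iw_j\prod_{f\text{ in both lists}}\theta_f^{-1}.$$

For fixed $i$, take $J$ to be the set of factors in the list of link $i$. The claim bounds the sum over $j$ by $w_i(W+\eta)$. Hence $EX^2\le2W^2$, and $\Pr(X>0)\ge(EX)^2/EX^2\ge1/2$. Finally, $G_\mu$ is the union of $\lceil\log_2(8N^2)\rceil$ independent thinnings at rate $\lambda_0$. □

### 5.3 Selection criterion

Take the ordering of Lemma 4, and let $d$ be depth in $\mathcal F$. The sets $\Gamma(v)$ are chosen while the rules of Definition 2 are run. When $v$ is reached, let $\mathcal L(v,u)$ be the family of links with $v$ in one end and $u$ in the other. A later variable $u$ is put into $\Gamma(v)$ if

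(i) this is required by (P2), or

(ii) $\mathcal L(v,u)$ has total weight at least $\eta$.

**Theorem 1** *Under (1), an admissible plan of width at most $6k+5$ can be found in expected time $2^{O(k)}\mathrm{poly}(N)$. Only the scopes and strengths of the factors are used.*

**Proof:** Assume (O1) and (O2). We show by induction along the ordering that $\Gamma(v)\subseteq A(v)$ and $\delta_v\le\delta$. The first statement gives (P1) and the bound on the width. Suppose that both hold before $v$.

If $\delta_v>\delta$, assign each leaking link to a variable of its outer end that lies outside $C(v)$. By (ii), each variable receives weight below $\eta$. Since $\delta=(2t+1)\eta$, we can greedily form $t+1$ disjoint *groups* of variables, each receiving weight in $[\eta,2\eta)$. If $\delta_v\le\delta$, no groups are formed.

Call a sample of $G_\mu$ *good* if it retains

- every strong factor with at least two variables,
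- a member of every family $\mathcal L(z,u)$ of weight at least $\eta$, for $z$ up to and including $v$, and
- for each group, a link assigned to that group.

There are at most $N^2$ families here, and the first condition fails with probability at most $Ne^{-\mu}\le1/8$. By Lemma 5, a sample is good with probability at least $3/4$.

We claim that in a good sample the following hold for all $z$ up to and including $v$.

(A) If a link present when $z$ is reached is retained, then any two distinct variables, one from each of its ends, are joined by a path whose interior precedes $z$.

(B) $\Gamma(z)\subseteq R_z$.

Statement (A) holds for the initial links. Assume (A) at $z$ and (B) before $z$, and let $u\in\Gamma(z)$. If $u$ was chosen by (ii), then (A) gives $u\in R_z$. If $u$ shares a strong factor with $z$, the two are adjacent. Otherwise $u,z\in\Gamma(z')$ for an earlier $z'$, and we join the two paths given by (B) at $z'$. This proves (B) at $z$. For the links created by (L1) and (L2), statement (A) at the next variable follows by joining two paths at $z$. The claim is proved.

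Every $u\in\Gamma(v)$ thus belongs to $R_v$ with probability at least $3/4$, and (O1) gives $\Gamma(v)\subseteq A(v)$. If $\delta_v>\delta$, then (A) shows that in a good sample $R_v$ meets all $t+1$ groups. This contradicts (O2), and the induction is complete.

The two conclusions can be checked during the construction. If either fails, we start again. Each attempt succeeds with probability at least $1/2$. □

## 6 Accumulation of error and cost of inference

### 6.1 The error stays bounded under arbitrary evidence

**Theorem 2** *Let an admissible plan of width $w$ and any evidence be given. In time $q^{w+1}\mathrm{poly}(N,D)$ the elimination produces a number $\hat Z$ and a probability function $Q$ that can be evaluated and sampled in time $\mathrm{poly}(N,D)$. With probability at least $1-2^{-N}$,*

$$\tfrac12\phi(x)\le\hat Z\,Q(x)\le2\phi(x)\qquad\text{for every configuration }x. \tag{6}$$

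**Proof:** With the stated probability, the conclusions of Lemma 3 hold in all $n$ steps. In the step for $v$, define the conditional distribution of $x_v$ given the later variables by

$$Q_v=\pi e^{F-U}.$$

It sums to one by the definition of $F$. Let $\psi$ and $\psi'$ be the stored potentials before and after the step. Since $h=\bar h\pi$, we have

$$\psi=\psi'\,Q_v\,e^{\hat F-F}.$$

After the last step only a constant $\hat Z$ remains. Put $Q=\prod_vQ_v$. Then $\phi$ equals $\hat ZQ$ times a function with values in $[e^{-0.3},e^{0.3}]$, which gives (6).

At most $N+nT$ terms are ever stored. A term is represented by pointers to its parents and by its numbers $\xi_i$. Unfolding (3) gives a tree with at most $\ell$ leaves and depth at most $n$, so a term can be evaluated in polynomial time from the stored tables $\pi$. Each table $h$ has at most $q^{w+1}$ entries. The time bounds follow, and $Q$ is sampled in reverse order of elimination. □

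### 6.2 The cost is governed by the thinned graph

**Theorem 3** *Let a network and a number $k$ satisfying (1) be given. After a preprocessing of expected time $2^{O(k)}\mathrm{poly}(N)$, which does not involve the evidence, the following hold for any evidence with $Z>0$.*

(i) *For $0<\epsilon<1$, the number $Z$ and the posterior probability of any given configuration of any set of variables can be computed within a factor $1\pm\epsilon$, with probability at least $3/4$, in time $q^{6k+6}\mathrm{poly}(N,1/\epsilon)$.*

(ii) *In time $q^{6k+6}\mathrm{poly}(N)$ one obtains, with probability at least $1-2^{-N}$, a procedure that draws exactly from the posterior in expected time $\mathrm{poly}(N)$.*

**Proof:** Apply Theorems 1 and 2, and suppose that (6) holds. Then $\hat Z=0$ if and only if $Z=0$. For $Z>0$, the functions $Q$ and $\phi$ have the same support. Under $Q$, the ratio $\phi/Q$ has mean $Z$ and lies in $[\hat Z/2,2\hat Z]$. By Chebyshev's inequality, an average of $O(\epsilon^{-2})$ draws is within a factor $1\pm\epsilon/3$ of $Z$ with probability at least $15/16$.

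A posterior probability is the ratio of two such sums, the numerator having the queried configuration as additional evidence. Since $N\ge4$, the total probability of failure is at most $1/4$. This proves (i).

For (ii), draw $x$ from $Q$ and accept it with probability $\phi(x)/(2\hat ZQ(x))$, which lies in $[1/4,1]$. □

### 6.3 The rate cannot be an arbitrarily small constant

Sly & Sun (2014) proved that, unless NP = RP, there is no fully polynomial randomized approximation scheme for $Z$ in the antiferromagnetic Ising model on 3-regular graphs in the non-uniqueness region. This region includes zero field with any sufficiently large fixed edge strength $s$.

**Theorem 4** *Unless NP = RP, Theorem 3 becomes false if $\lambda$ in (1) is replaced by a sufficiently small positive constant.*

**Proof:** Take the model above and $\lambda=1/(100s)$, so that each edge is retained with probability at most $1/100$. A 3-regular graph has at most $n(3e)^j$ subtrees with $j$ vertices. Hence, with probability at least $1/2$, all components of $G_\lambda$ have $O(\log n)$ vertices. Theorem 3 with $q=2$ and $k=O(\log n)$ would give a fully polynomial scheme. □

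## 7 Some examples

### 7.1 Strong networks and uniformly weak networks

If all factors are strong there are no links. Every triangulation then gives an admissible plan, and the method is exact variable elimination.

At the other extreme, let all factors have at most two variables, and let the pairwise factors at each variable have total strength at most $1/480$. Take any ordering, $\Gamma(v)=\emptyset$ and $D=1$, so that $\delta=1/60$. The links from $\{u\}$ to other singletons initially weigh at most $\delta$. An elimination that removes weight $y$ from them adds at most $4\delta y$, so the plan is admissible. Theorem 2 thus covers Dobrushin's regime up to a constant factor, with no logarithmic loss.

### 7.2 A chain with long memory

Let $x_1,\dots,x_n$ be binary, with arbitrary factors between neighbours. Give every other pair $i<j$ a factor of strength $(\log n)^{-19}(j-i)^{-2}$. The graph is complete.

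Take $k=\lceil8\log n\rceil$. For large $n$, the expected number of edges of $G_\lambda$ passing over any gap in the chain is at most $1+\log n$. By Chernoff's bound, with probability tending to one no gap is crossed by more than $k$ edges. Thus (1) holds, and inference takes polynomial time.

### 7.3 A strong core in a weak environment

Take a triangle-free 3-regular expander on $M^{10}$ variables, with edges of strength $M^{-3}$. Add a chain of $M$ variables with arbitrary factors. Join each of these to its own set of $M^2$ expander variables by edges of strength $M^{-1/2}$.

The network has linear treewidth. The weak edges at a chain variable have total strength $M^{3/2}$. Any fixed removal that makes the treewidth sublinear discards a total strength of order at least $M^7$.

The expected number of cycles of $G_\lambda$ inside the expander is $O(\lambda^4/M^2)$. Every other cycle contains a path through the expander between two attaching edges. The expected number of such paths is at most

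$$M^3\cdot\lambda^2M^{-1}\sum_{j\ge1}(3\lambda M^{-3})^j=O(\lambda^3/M).$$

So $G_\lambda$ is a forest with probability tending to one, and Theorem 3 applies with $k=1$.

## 8 Concluding remarks

Up to a rescaling of the strengths by a factor polynomial in $k$ and $\log N$, the treewidth that survives random edge removal bounds the exponential cost of inference. The accuracy is unaffected by the number of edges removed and by the probability of the evidence. One plan serves all evidence, although the elimination itself is repeated for each case.

The strength used here is a worst-case ratio, whereas Kjærulff (1993) uses mutual information. A measure averaged over the prior cannot give a guarantee for all evidence, because evidence may select a very improbable context in which the network is arbitrary.

The result is asymptotic. The exponents in (1) and in the sample size $T$ have not been optimized, and no claim of practical efficiency is made. Condition (1) is sufficient for tractability but not necessary, and methods designed for particular models give sharper thresholds for those models.

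Two questions remain. The first is whether a large constant $\lambda$ suffices in (1), which would match Theorem 4. The second is whether the exponent $6k+6$ can be lowered to $k+1$, so that the tables are no larger than those of an optimal junction tree of the thinned network.
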